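\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}
\title{Conditional quantum one-time pad with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sender Alice and a receiver Bob who share $n$ copies of a
finite-dimensional state $\rho_{ABE}$, whose $E$ systems lie in a part of
Bob's laboratory that an eavesdropper controls. The conditional quantum
one-time pad lets Alice send secret messages at rate $I(A;B|E)$, and no
higher. We determine how far this rate can be improved if Bob first secures
whatever the eavesdropper has left in place of $E$ and sends Alice one
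feedback message. The feedback consists of classical bits and at most $nq$
qubits, and the eavesdropper may read or rewrite it. We require secrecy under
every attack, and correct decoding when there is no attack. We prove that the
optimal rate is zero if $I(A;B|E)=0$ and is $I(A;BE|C)+2q$ otherwise, where
$C$ is the classical part of $E$ in the Koashi--Imoto decomposition. At fixed
error tolerances, $O(\log n)$ classical bits suffice. For almost all states
with nontrivial $A$ and $B$, these few bits cancel the entire cost of the
infiltration. If $I(A;B|E)>0$ and the number of feedback qubits is
unrestricted, then $O(\log(1/\delta))$ copies protect a message of any length
with error and leakage $\delta$, and this order is optimal for long messages.
Finally, with classical feedback, the rate for the worst extension of a
bipartite state is twice its c-squashed entanglement.
\end{abstract}
\maketitle

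\textit{Introduction}---This paper determines what one message from the
receiver to the sender adds to the conditional quantum one-time pad. In that
task, introduced by Sharma, Wakakuwa, and Wilde \cite{SWW}, Alice holds the
$A$ systems of many copies of a finite-dimensional state $\rho_{ABE}$ and Bob
holds the $BE$ systems. The $E$ systems are kept in a part of Bob's laboratory
that an eavesdropper Eve controls. Alice sends a quantum ciphertext, which
must reveal her message when combined with $BE$ and hide it when combined with
$E$ alone. The optimal rate is \cite{SWW}
\begin{equation}
I(A;B|E)_\rho=I(A;BE)_\rho-I(A;E)_\rho .
\label{eq:cmi}
\end{equation}
The first term is the rate of the unconditional pad \cite{SW06}. Alice gives
up the second because she cannot know whether Eve has taken the $E$ systems.

Quantum systems can be checked for tampering, so Bob might try to win back the
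second term by inspecting $E$ and reporting to Alice. However, the systems
that he inspects may be substitutes, and the report that she receives may come
from Eve. We let Bob move whatever he finds into the secure part of his
laboratory and then send Alice one message, made of classical bits and at most
$q$ qubits per copy of the state. There is no authenticated channel, and there
is no key other than the state itself. We ask that
\begin{enumerate}
\item Bob decode Alice's message if Eve does not interfere, and
\item Eve learn essentially nothing about it, whatever she does to the $E$
systems and to the feedback, even if she then seizes the ciphertext.
\end{enumerate}
We prove that the optimal rate is
\begin{equation}
P_q(\rho)=
\begin{cases}
0 & \text{if } I(A;B|E)_\rho=0,\\
I(A;BE|C)_\rho+2q & \text{otherwise.}
\end{cases}
\label{eq:main}
\end{equation}
Here $C$ is the information that can be read from $E$ without disturbing
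$\rho_{ABE}$, as identified by Koashi and Imoto \cite{KI02}.

The conditional quantum mutual information (CQMI) thus changes its role.
Without feedback it is the rate. With feedback, all that matters is whether it
is positive. If it is, then $O(\log n)$ classical bits (for $n$ copies and
fixed error tolerances) reduce the penalty in \eqref{eq:cmi} from $I(A;E)$ to
$I(A;C)$, and no amount of classical feedback reduces it further. With
unrestricted quantum feedback, the number of copies needed does not depend on
the length of the message at all.

The pads of \cite{SW06,BO12,SWW} use no feedback. For classical sources,
Maurer and Wolf \cite{M97,MW03} showed that unauthenticated public discussion
is either useless or as good as authenticated discussion, depending on whether
Eve can simulate one of the parties. The two cases of \eqref{eq:main} are a
quantum counterpart of their dichotomy, in a setting where Eve can also alter
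part of the source. Detecting an eavesdropper through disturbance is the basis
of quantum key distribution \cite{BB84} and of key recycling \cite{L02,FS17},
where an authenticated return channel is assumed. Feedback that reaches Eve
with added noise is known to improve private communication \cite{DG18}; our
feedback reaches her intact. To our knowledge, none of these works determines
a feedback-assisted rate for a general tripartite state.

The intuition for \eqref{eq:main} is as follows. If the CQMI vanishes, Eve can
rebuild $B$ from $E$ and impersonate Bob. If it is positive, there is a bit of
Alice's that Bob can guess better than Eve, and this lets him sign a short
report. The report tests whether $\rho_{ABE}$ is intact, and an attack that
leaves the state intact can extract nothing about $A$ beyond $C$. Our
signature adapts Maurer's method \cite{M97}, using Jen\v{c}ov\'a's link
between hypothesis testing and recoverability \cite{J24}. Our analysis of the
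test uses tools from quantum key distribution \cite{CKR09,BF10}. To handle
long messages with a short key, we adapt the entanglement test of Aharonov
\textit{et al.}~\cite{AHL14}, which is built from quantum expanders.

We first define the task and state the main theorem. We then sketch the
protocols for classical and for quantum feedback, draw some consequences, and
conclude. Complete proofs of achievability and optimality are in the
supplementary material.

\textit{Conditional one-time pad with feedback}---We use the standard notation
of \cite{W17}, with logarithms in base two. A protocol starts from
$\rho_{ABE}^{\otimes n}$ and has the following steps, of which the first and
third form Eve's \emph{attack}.
\begin{enumerate}
\item Eve applies a channel $E^n\to E^nZ$ and keeps $Z$.
\item Bob applies a channel $B^nE^n\to B'YQ$, where $Y$ is classical. He keeps
$B'$ in the secure part of his laboratory and sends $YQ$.
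\item Eve applies a channel $ZYQ\to Z'YQ$ and keeps $Z'$.
\item To send $m\in\{1,\dots,M\}$, Alice applies a channel
$\mathcal{E}^m_{A^nYQ\to A'}$ and transmits $A'$.
\end{enumerate}
Alice may abort, in which case $A'$ is a fixed flag state. As in \cite{SWW},
Eve starts with no systems other than $E^n$. In particular, she does not hold
a purification of $\rho_{ABE}$.

The protocol is $\varepsilon$-reliable if Bob has a measurement on $A'B'$
that, when Eve does nothing, returns each $m$ with probability at least
$1-\varepsilon$. Let $\omega^m_{A'Z'}$ be the state of the ciphertext and
Eve's memory. The protocol is $\delta$-secure if, for every attack, there is a
state $\sigma_{A'Z'}$ such that
\begin{equation}
\forall m:\quad\tfrac12\|\omega^m_{A'Z'}-\sigma_{A'Z'}\|_1\le\delta .
\label{eq:sec}
\end{equation}
If both conditions hold, we call it an $(n,M,\varepsilon,\delta)$ protocol.
When $Y$ and $Q$ are absent, Eve's best attack is to keep $E^n$, and we recover
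the task of \cite{SWW}.

A rate $R$ is achievable with $q\ge0$ feedback qubits per copy if, for all
$\varepsilon,\delta\in(0,1)$, $\gamma>0$, and large enough $n$, there is an
$(n,M,\varepsilon,\delta)$ protocol with $\log M\ge n(R-\gamma)$ and
$\log|Q|\le nq$. The capacity $P_q(\rho)$ is the supremum of these rates. The
size of $Y$ is unrestricted.

To define $C$, restrict $E$ to the support of $\rho_E$. The Koashi--Imoto
theorem \cite{KI02,HJPW04} gives a decomposition
\begin{align}
\mathcal{H}_E&=\bigoplus_c\mathcal{H}_{E_c^L}\otimes\mathcal{H}_{E_c^R},\notag\\
\rho_{ABE}&=\bigoplus_c p_c\,\rho^c_{ABE^L_c}\otimes\omega^c_{E^R_c},
\label{eq:KI}
\end{align}
with the following property. Every channel on $E$ that preserves $\rho_{ABE}$
has an isometric extension of the form $\bigoplus_c I_{E^L_c}\otimes V_c$,
where $V_c$ maps $E_c^R$ to $E_c^R$ and an environment. We let $C$ be a
classical register holding the label $c$. It can be read from $E$ without
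disturbance, so that
\begin{align}
I(A;BE|C)&=H(A|C)-H(A|BE)\notag\\
&=I(A;B|E)+I(A;E|C).
\label{eq:gain}
\end{align}

\begin{theorem}\label{thm:main}
For every finite-dimensional state $\rho_{ABE}$ and every $q\ge0$, the
capacity is given by \eqref{eq:main}. It can be achieved with
$\log|Y|=O(\log n)$, where the implied constant depends on $\rho$,
$\varepsilon$, $\delta$, and $\gamma$.
\end{theorem}

\textit{Achievability with classical feedback}---We sketch the protocol for
$q=0$, assuming that the CQMI is positive. Bob measures a constant number of
randomly chosen copies with an informationally complete measurement. He
reports their positions and his outcomes, which takes $O(\log n)$ bits. To
sign the report, he encodes it in an error-correcting code and uses the
codeword to select further copies. For each selected copy, he sends his guess
of a bit that Alice can measure. To change the report, Eve has to make such
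guesses on many copies where she has no access to $B$, and she is measurably
worse at this than Bob.

Alice checks the signature, measures her part of the sampled copies, and
aborts unless the joint statistics agree with $\rho_{ABE}$. If she is likely
to accept, then all but a small fraction of the remaining copies have the form
that the Koashi--Imoto theorem permits. Eve's min-entropy about Alice's
systems is then at least about $nH(A|C)$.

Alice now applies a Weyl (generalized Pauli) operator, taken from a random
codebook and indexed by her message $m$ and a local key $k\in\{1,\dots,K\}$.
Decoding and secrecy hold, respectively, if
\begin{align}
\log MK&\approx n[\log|A|-H(A|BE)],\\
\log K&\approx n[\log|A|-H(A|C)].
\end{align}
By \eqref{eq:gain}, the difference is $nI(A;BE|C)$. Unlike in \cite{SWW},
Alice draws the codebook at the time of encoding and includes it in the
ciphertext, so that it works against every attack.

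\textit{Messages of arbitrary length}---The term $2q$ in \eqref{eq:main}
follows from a stronger statement.

\begin{theorem}\label{thm:long}
Let $\rho_{ABE}$ be finite dimensional with $I(A;B|E)_\rho>0$. There are
$\kappa>0$ and $n_0$ such that, for all $n\ge n_0$ and every $M$, there is an
$(n,M,2^{-\kappa n},2^{-\kappa n})$ protocol whose feedback consists of $O(n)$
bits and $\frac12\log M+O(n)$ qubits. All constants depend only on $\rho$.
Conversely, every $(n,M,\varepsilon,\delta)$ protocol, with feedback of any
size, satisfies
\begin{equation}
\delta\ge(1-\varepsilon)|B|^{-2n}-1/M .
\label{eq:lower}
\end{equation}
\end{theorem}

Thus, for $\varepsilon=\delta$ small and $M\ge1/\delta$, the number of copies
needed is $\Theta(\log(1/\delta))$, however large $M$ is.

In this protocol, Bob uses the test and the signature to send Alice a short
secret key. In the same feedback message he sends halves of many Bell pairs,
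with instructions for testing them that are encrypted under this key. If the
pairs pass, Alice uses them for dense coding \cite{BW92}. The purity tests of
\cite{BCGST02} would require a key that grows logarithmically with the number
of pairs, and the expander test removes this dependence.

\textit{Consequences}---By \eqref{eq:gain}, classical feedback adds exactly
$I(A;E|C)$ to a positive rate. It adds nothing when $E$ is classical, because
Eve can then copy $E$ unnoticed. At the other extreme, $C$ is trivial whenever
no nontrivial projector on $E$ commutes with $\rho_{ABE}$. If $|A|,|B|\ge2$,
this is the case for almost all states, since two generic diagonal blocks of
$\rho_{ABE}$ have no common invariant subspace. Almost all such states also
have positive CQMI, since it is a nonzero analytic function on the full-rank
states. For almost all states, therefore, $P_0=I(A;BE)$, which is the rate
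\cite{SW06} for a laboratory that was never infiltrated.

For a simple example, take $\rho=\Phi_{A_1E}\otimes\tau_{A_2B}$ with
$A=A_1A_2$ and $\Phi$ maximally entangled of rank $d$. The rate without
feedback is $I(A_2;B)_\tau$. With classical feedback it is
$2\log d+I(A_2;B)_\tau$ if $\tau$ has any correlation at all, and zero if
$\tau$ is a product state.

It was observed in \cite{SWW} that minimizing the rate \eqref{eq:cmi} over
extensions of $\rho_{AB}$ gives twice the squashed entanglement \cite{CW04}.
With feedback, the same minimization gives an operational meaning to the
c-squashed entanglement \cite{T02,YHH09},
\begin{equation}
E_{\mathrm{csq}}(\rho_{AB})\equiv\tfrac12\inf\sum_xp_xI(A;B)_{\rho^x},
\end{equation}
where the infimum is over finite decompositions $\rho_{AB}=\sum_xp_x\rho^x_{AB}$.
As in \cite{SWW}, the extension is known to Alice and Bob and is the same for
every copy.

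\begin{corollary}
The infimum of $P_0(\rho_{ABE})$ over finite-dimensional extensions of
$\rho_{AB}$ equals $2E_{\mathrm{csq}}(\rho_{AB})$.
\end{corollary}

\begin{pf}
If $E$ is a classical flag for a decomposition, then $P_0\le I(A;B|E)$ by
\eqref{eq:conv} of the supplementary material. This proves one inequality, and
it settles the case of separable states. If $\rho_{AB}$ is entangled, then
every extension has positive CQMI \cite{HJPW04}. Hence
$P_0=I(A;BE|C)\ge I(A;B|C)\ge2E_{\mathrm{csq}}$.
\end{pf}

The two worst-case rates can be far apart. The antisymmetric state on
$\mathbb{C}^d\otimes\mathbb{C}^d$ has squashed entanglement $O(1/d)$
\cite{CSW12}. On the other hand, joint convexity bounds
$\sum_xp_xI(A;B)_{\rho^x}$ from below by the relative entropy between this
state and a separable state. That relative entropy is at least one, because a
separable state has weight at most $1/2$ on the antisymmetric subspace. So
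some extension limits the rate without feedback to $O(1/d)$, while every
extension allows rate at least one with classical feedback.

\textit{Conclusion}---We have found the capacity of the conditional one-time
pad with one unauthenticated feedback message, for all finite-dimensional
states. Any positive CQMI is enough for Bob to reclaim all of $E$ except its
classical part, and to gain two secret bits for each qubit that he sends. The
formula is discontinuous in the state, and our constants are not uniform over
states. It would be useful to have a version in which decoding must also
tolerate noise on $E$. We also do not know whether the $O(\log n)$ classical
bits can be reduced to a number independent of $n$.

\onecolumngrid
\appendix
\vspace{0.4in}
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Preliminaries}

\subsection{Notation and standard tools}

We write $|G|$ for the dimension of a system $G$, $\pi_G$ for its maximally
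mixed state, and $h$ for the binary entropy. IC stands for informationally
complete. For the achievability proofs we assume that $\rho_E$ has full rank.
Otherwise Bob first applies a fixed channel that maps $E$ into the support of
$\rho_E$ and acts as the identity there, and we count this channel as part of
the attack.

We use three elementary inequalities:
\begin{equation}
\Big(\sum_{j=1}^k\ket{v_j}\Big)\Big(\sum_{j=1}^k\bra{v_j}\Big)\le k\sum_{j=1}^k\ket{v_j}\bra{v_j},
\qquad
\theta_{GZ}\le|G|\,I_G\otimes\theta_Z,
\qquad
\big\|\ket v\bra v-\ket w\bra w\big\|_1\le2\|v-w\|.
\label{eq:elem}
\end{equation}
In the second, $\theta_{GZ}\ge0$. In the third, $v$ and $w$ have norm at most
one. We also use the following known results.

\begin{enumerate}
\item \textit{Hoeffding's inequality} \cite{H63}. A sum of $k$ independent
variables in $[0,1]$ exceeds its mean by $k\tau$ with probability at most
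$e^{-2k\tau^2}$, and likewise for the lower tail. The same bounds hold for
sampling without replacement. The upper-tail proof uses only an upper bound on
the moment generating function.

\item \textit{De Finetti reduction} \cite{CKR09}. There is a probability
measure on the states of $\mathbb{C}^d$ such that every permutation-invariant
state of $k$ copies is at most $(k+1)^{d^2-1}\int\sigma^{\otimes k}d\sigma$.

\item \textit{Packing} \cite{W17,SWW}. Fix $\gamma>0$, and let
$W_1,\dots,W_{M'}$ be independent, uniformly random Weyl operators on $A^N$,
with $\log M'\le N[\log|A|-H(A|BE)-3\gamma]$. Then the states
$W_j\rho_{ABE}^{\otimes N}W_j^\dag$ can be distinguished with an expected
average error that vanishes as $N\to\infty$. This is the packing lemma with
codeword projectors $W_j\Pi_{A^NB^NE^N}W_j^\dag$ and code projector
$I_{A^N}\otimes\Pi_{B^NE^N}$, where each $\Pi$ is a typical projector. The
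average state is $\pi_{A^N}\otimes\rho_{BE}^{\otimes N}$.

\item \textit{Leftover hashing} \cite{TSSR11}. Let
$\sum_x\ket x\bra x\otimes\theta^x_Z$ be a subnormalized state with
$\theta^x_Z\le\lambda\theta'_Z$ for all $x$, where $\tr\theta'_Z\le1$. Let $f$
be a random two-universal hash function with $b$ output bits. Then the state
of $(f(X),f,Z)$ is within $\sqrt{2^b\lambda}$, in trace norm, of one in which
$f(X)$ is uniform and independent of $(f,Z)$.

\item \textit{Quantum expanders} \cite{H07}. There is a $d_0$ such that, for
all $d\ge d_0$, there are unitaries $U_1,\dots,U_4$ on $\mathbb{C}^d$ with
$\|\frac14\sum_jU_jGU_j^\dag\|_2\le\frac9{10}\|G\|_2$ for every traceless
matrix $G$.

\item \textit{Frenkel's formula} \cite{F23}, in the form given in \cite{HT24}.
With $(\cdot)_+$ denoting the positive part,
\begin{equation}
D(\rho\|\sigma)=\log e\int_1^\infty\Big[\frac{\tr(\rho-s\sigma)_+}{s}+\frac{\tr(\sigma-s\rho)_+}{s^2}\Big]ds .
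\label{eq:frenkel}
\end{equation}

\item \textit{Recoverability} \cite{P88,HJPW04}. If
$D(\tau_{BE}\|\rho_{BE})=D(\tau_E\|\rho_E)<\infty$, then the Petz map, which
depends only on $\rho_{BE}$, takes $\tau_E$ to $\tau_{BE}$. Moreover,
$I(A;B|E)_\rho=0$ if and only if $\rho_{ABE}=\mathcal{R}_{E\to BE}(\rho_{AE})$
for some channel $\mathcal{R}$.
\end{enumerate}

\subsection{Covering with Weyl operators}

The next lemma is a version of entropically secure encryption \cite{DD10}.

\begin{lemma}\label{lem:cover}
Let $\theta_{GZ}$ be a subnormalized state with
$\theta_{GZ}\le\lambda I_G\otimes\theta'_Z$, where $\tr\theta'_Z\le1$. For
independent, uniformly random Weyl operators $W_1,\dots,W_K$ on $G$,
\begin{equation}
\mathbb{E}\Big\|\frac1K\sum_kW_k\theta_{GZ}W_k^\dag-\pi_G\otimes\theta_Z\Big\|_1\le\sqrt{|G|\lambda/K}.
\end{equation}
\end{lemma}

\begin{pf}
Write $\tilde T=\theta'^{-1/4}T\theta'^{-1/4}$, with inverses taken on the
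support, and let $T$ be the operator inside the norm. H\"older's inequality
gives $\|T\|_1\le\sqrt{|G|}\,\|\tilde T\|_2$. The operator $\tilde T$ is an
average of $K$ independent centered terms, so
$\mathbb{E}\|\tilde T\|_2^2\le\|\tilde\theta\|_2^2/K$. Finally,
$\|\tilde\theta\|_2^2=\tr\{\theta\,\theta'^{-1/2}\theta\,\theta'^{-1/2}\}\le\lambda$.
\end{pf}

\subsection{Attacks that preserve the state}

The decomposition \eqref{eq:KI} is \cite[Theorem~9]{HJPW04}, applied to the
states of $E$ conditioned on an IC measurement of $AB$. Let $\phi_c$ purify
$\rho^c$, let $\omega_c$ purify $\omega^c$, and purify $\rho_{ABE}$ as
\begin{equation}
\ket\psi_{ABEF}=\sum_c\sqrt{p_c}\,\ket{\phi_c}_{ABE^L_cF^L_c}\ket{\omega_c}_{E^R_cF^R_c},
\qquad
\mathcal{H}_F=\bigoplus_c\mathcal{H}_{F^L_c}\otimes\mathcal{H}_{F^R_c}.
\end{equation}
No party has access to $F$. Let $\Gamma$ be the projector onto
$\bigoplus_c\ket{\phi_c}\otimes\mathcal{H}_{E^R_c}\otimes\mathcal{H}_{F^R_c}$.
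It commutes with the projectors onto the blocks of $\mathcal{H}_F$. We say
that a copy has a \emph{defect} if measuring $\{\Gamma,I-\Gamma\}$ on it gives
the second outcome.

\begin{lemma}\label{lem:good}
If a state $\sigma_{ABEF}$ has $\sigma_{ABF}=\psi_{ABF}$ and
$\sigma_{ABE}=\rho_{ABE}$, then $\tr\{\Gamma\sigma\}=1$.
\end{lemma}

\begin{pf}
Every extension of $\psi_{ABF}$ arises from $\psi$ by a channel on the
purifying system $E$. The channel that gives $\sigma$ preserves $\rho_{ABE}$,
so it has an isometric extension $\bigoplus_cI_{E_c^L}\otimes V_c$. This
isometry leaves each $\ket{\phi_c}$ untouched.
\end{pf}

\section{Authentication of the feedback}

In this section and the next three, we assume that $I(A;B|E)_\rho>0$. We first
show that Bob can guess some bit of Alice's better than Eve can. The argument
follows \cite{J24}.

\begin{lemma}\label{lem:adv}
There is a two-outcome measurement on $A$ whose outcome can be guessed with
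optimal probability $p_B$ from $BE$ and $p_E$ from $E$, where $p_B>p_E$.
\end{lemma}

\begin{pf}
For Hermitian $W_A$ with $\|W\|_\infty\le1$, the outcome of $\{(I\pm W)/2\}$
has guessing probabilities $\frac12(1+\|\tr_A\{W\rho_{ABE}\}\|_1)$ and
$\frac12(1+\|\tr_A\{W\rho_{AE}\}\|_1)$. If the lemma were false, these two
trace norms would agree for all Hermitian $W$.

Let $\rho^x_{BE}$ be the states conditioned on an IC measurement of $A$. The
operators $\rho^x_{BE}-s\rho_{BE}$ and $\rho_{BE}-s\rho^x_{BE}$ have the form
$\tr_A\{W\rho_{ABE}\}$. Tracing out $B$ would therefore preserve their trace
norms, and so the traces of their positive parts. By \eqref{eq:frenkel},
$D(\rho^x_{BE}\|\rho_{BE})=D(\rho^x_E\|\rho_E)$ for every $x$. The Petz map
would then recover every $\rho^x_{BE}$ from $\rho^x_E$. As the measurement is
IC, it would recover $\rho_{ABE}$ from $\rho_{AE}$, contradicting
$I(A;B|E)>0$.
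\end{pf}

\begin{lemma}\label{lem:auth}
There is a constant $c_0$, depending only on $\rho$, with the following
property for every $s\ge1$. Using at most $c_0s$ reserved copies, Bob can
attach a classical tag of at most $c_0s$ bits to an $s$-bit string $u$, which
he may generate by any operation that does not touch the reserved copies.
Without an attack, Alice rejects with probability at most $2^{-s}$. Under any
attack, she accepts a string other than $u$ with probability at most $2^{-s}$.
\end{lemma}

\begin{pf}
Put $\Delta=p_B-p_E$, and choose $k=O(s)$ such that $k\ge10s$ and
$e^{-k\Delta^2/32}\le2^{-3s}$. By the Gilbert--Varshamov bound, there is a code
$w:\{0,1\}^s\to\{0,1\}^k$ of distance at least $k/4$. Reserve $2k$ copies,
labeled $(j,b)$ with $1\le j\le k$ and $b\in\{0,1\}$. The tag lists Bob's
optimal guesses of the bit in Lemma~\ref{lem:adv} for the copies $(j,w_j(u))$.
On receiving $u'$ and a tag, Alice measures the copies $(j,w_j(u'))$. She
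accepts if at least $k(p_B-\Delta/8)$ guesses are correct. Hoeffding's
inequality gives the first claim.

For the second claim, consider $k$ copies and a guesser who holds either $BE$
or $E$ from each. Let $\theta_j^\pm$ be the subnormalized states of his $j$th
system for Alice's two outcomes, and put $\theta_j=\theta_j^++\theta_j^-$. The
operator $\sigma_j=\frac12(\theta_j+|\theta^+_j-\theta^-_j|)$ dominates both
$\theta_j^\pm$, and its trace $p_j$ is $p_B$ or $p_E$, respectively. Let
$\{\Lambda_g\}_{g\in\{\pm\}^k}$ be any joint measurement, and let $T$ be the
number of correct guesses. For every $\mu\ge0$,
\begin{equation}
\mathbb{E}(1+\mu)^T=\sum_g\tr\Big\{\Lambda_g\bigotimes_j(\theta_j+\mu\theta_j^{g_j})\Big\}
\le\tr\bigotimes_j(\theta_j+\mu\sigma_j)=\prod_j(1+\mu p_j).
\end{equation}
The right-hand side is the value for independent trials. Hence
$\Pr\{T\ge\sum_jp_j+k\Delta/8\}\le e^{-k\Delta^2/32}$.

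Now fix $u\ne u'$. Run the protocol under the attack, halting before Bob
computes the tag if his string is not $u$. The tag that reaches Alice is then
a guess for the copies $(j,w_j(u'))$. It is produced from their $E$ systems,
from their $B$ systems only where $w_j(u')=w_j(u)$, and from systems that were
initially independent of these copies. Thus $\sum_jp_j\le k(p_B-\Delta/4)$.
The probability that Bob sends $u$ and Alice accepts $u'$ is therefore at most
$2^{-3s}$. A union bound over the pairs $(u,u')$ finishes the proof.
\end{pf}

\section{Testing the $E$ systems}

Fix IC measurements on $A$ and on $BE$. Their product is IC on $ABE$. The test
acts on a block of $N+r$ copies and has a tolerance $\tau>0$. Bob picks a
uniformly random set $S$ of $r$ copies, measures their $BE$ systems, and
reports $S$ and his outcomes. Alice measures the corresponding $A$ systems.
The test passes if the frequency of each pair of outcomes is within $\tau/2$
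of its probability under $\rho_{ABE}$. In this section, Alice receives Bob's
true report.

Fix Eve's first operation. Dilate this operation, the choice of $S$, and the
measurements to isometries, and project onto the event that the test passes.
This leaves a vector $\Psi$ of norm at most one on $(ABEF)^N\hat Z$. Here
$(ABEF)^N$ denotes the untested copies of the block, and $\hat Z$ denotes
everything else. In particular, $\hat Z$ includes Eve's memory, the report,
and all copies outside the block. Eve's operation does not act on $ABF$, so
\begin{equation}
\Psi_{(ABF)^N}\le\psi_{ABF}^{\otimes N}.
\label{eq:marg}
\end{equation}
For $J\subseteq\{1,\dots,N\}$, let $\Gamma_J$ be the projector onto having
defects exactly at $J$, and put $\Psi_J=\Gamma_J\Psi$. For $\eta\in(0,1/2)$,
let $\Gamma_{\le\eta}=\sum_{|J|\le\eta N}\Gamma_J$. This sum has at most
$2^{Nh(\eta)}$ terms, and they are mutually orthogonal.

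\begin{lemma}\label{lem:test}
For each $\eta\in(0,1/2)$ there are $\tau,c_1,c_2>0$, depending only on $\rho$
and $\eta$, such that the following holds whenever $1\le r\le\eta N/2$. Put
$\xi_r=c_1e^{-c_2r}$. Without an attack, the test fails with probability at
most $\xi_r$. Under any attack, $\|(I-\Gamma_{\le\eta})\Psi\|^2\le\xi_r$.
\end{lemma}

\begin{pf}
Fix also an IC measurement on $ABF$. By Lemma~\ref{lem:good} and compactness,
there is a $\tau>0$ with the following property. If all outcome probabilities
of a state $\sigma_{ABEF}$, for both the $ABE$ and the $ABF$ measurement, are
within $\tau$ of those of $\psi$, then $\tr\{(I-\Gamma)\sigma\}\le\eta/8$. With
this $\tau$, the first claim is Hoeffding's inequality.

The quantity in the second claim is the probability that the test passes and
more than $\eta N$ untested copies have defects. Choose two further random
sets $S_2$ and $S_3$ of $r$ copies each, disjoint from each other and from
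$S$. The event in question implies the event $\mathsf{B}$ that the test passes
and more than $\eta N/2$ copies outside $S\cup S_2$ have defects. The
probability of $\mathsf{B}$ does not depend on what is measured on $S_2$. We
may therefore perform the $ABF$ measurement on $S_2$, and compare its
frequencies with those of $\psi$ at tolerance $\tau/2$.

If $\mathsf{B}$ occurs, then so does one of the following events.
\begin{enumerate}
\item The comparison on $S_2$ fails. The $ABF$ marginal of the block is
exactly $\psi_{ABF}^{\otimes(N+r)}$, so this has probability at most
$O(1)e^{-r\tau^2/2}$.

\item More than $\eta N/2$ copies outside $S\cup S_2$ have defects, but fewer
than $\eta r/4$ copies in $S_3$ do. Sampling without replacement bounds the
probability of this by $e^{-r\eta^2/8}$.

\item The comparisons on $S$ and $S_2$ both pass, and at least $\eta r/4$
copies in $S_3$ have defects.
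\end{enumerate}
The third event involves only $3r$ randomly chosen copies, whose state is
permutation invariant when they are listed in random order. Suppose first that
this state is $\sigma^{\otimes3r}$. Either some outcome probability of
$\sigma$ differs from that of $\psi$ by more than $\tau$, or $\sigma$ has a
defect with probability at most $\eta/8$. The third event thus has probability
at most $\max\{e^{-r\tau^2/2},e^{-r\eta^2/32}\}$. For a general state, the de
Finetti reduction multiplies this bound by a polynomial in $r$.
\end{pf}

\section{Achievability of $I(A;BE|C)$ with classical feedback}
\label{sec:classical}

Fix $\gamma>0$. Let $p(a|c)$ be the eigenvalues of $\rho^c_A$, and let $p_*$ be
the smallest nonzero one over all $c$. Choose $\eta\in(0,1/2)$ such that
$h(\eta)+\eta\log(|A|/p_*)\le\gamma$. We first show that passing the test
limits Eve's knowledge of $A^N$.

\begin{lemma}\label{lem:hmin}
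Under the conditions of Lemma~\ref{lem:test}, there is a vector $\Psi'$ of
norm at most one such that
\begin{equation}
\|\Psi-\Psi'\|\le\sqrt{\xi_r}+\sqrt{\zeta_N},
\qquad
\Psi'_{A^N\hat Z}\le2^{-N[H(A|C)-2\gamma]}\,I_{A^N}\otimes\theta'_{\hat Z},
\end{equation}
where $\tr\theta'\le1$, and $\zeta_N\to0$ is independent of the attack.
\end{lemma}

\begin{pf}
Let $P_{c^N}$ project $F^N$ onto the block labeled $c^N$. Let $\Pi_{c^N}$
project $A^N$ onto those product eigenvectors of $\bigotimes_i\rho_A^{c_i}$
whose eigenvalues satisfy
\begin{equation}
0<\prod_ip(a_i|c_i)\le2^{-N[H(A|C)-\gamma]} .
\end{equation}
Put $\Pi=\sum_{c^N}\Pi_{c^N}\otimes P_{c^N}$ and
$\zeta_N=\tr\{(I-\Pi)\psi^{\otimes N}\}$. The law of large numbers gives
$\zeta_N\to0$, and \eqref{eq:marg} gives $\|(I-\Pi)\Psi\|^2\le\zeta_N$. So
$\Psi'=\Pi\,\Gamma_{\le\eta}\Psi$ satisfies the first claim.

Let $\theta^{J,c^N}$ be the state of the vector $P_{c^N}\Psi_J$. The traces of
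these states sum to at most one. We apply the first inequality in
\eqref{eq:elem} to the sum over $J$ and then trace out $(BEF)^N$, which removes
the cross terms in $c^N$. This gives
\begin{equation}
\Psi'_{A^N\hat Z}\le2^{Nh(\eta)}\sum_{|J|\le\eta N}\sum_{c^N}\Pi_{c^N}\,\theta^{J,c^N}_{A^N\hat Z}\,\Pi_{c^N}.
\label{eq:sumJ}
\end{equation}
At each position $i\notin J$, the vector $P_{c^N}\Psi_J$ has $\ket{\phi_{c_i}}$
as a tensor factor. By the second inequality in \eqref{eq:elem},
\begin{equation}
\theta^{J,c^N}_{A^N\hat Z}=\Big(\bigotimes_{i\notin J}\rho^{c_i}_A\Big)\otimes\theta^{J,c^N}_{A_J\hat Z}
\le|A|^{|J|}\Big(\bigotimes_{i\notin J}\rho^{c_i}_A\Big)\otimes I_{A_J}\otimes\theta^{J,c^N}_{\hat Z}.
\end{equation}
The operator $(\bigotimes_{i\notin J}\rho_A^{c_i})\otimes I_{A_J}$ commutes
with $\Pi_{c^N}$. On the range of $\Pi_{c^N}$, its eigenvalues are at most
$p_*^{-|J|}2^{-N[H(A|C)-\gamma]}$. Substituting in \eqref{eq:sumJ} proves the
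second claim, with $\theta'=\sum_{J,c^N}\theta^{J,c^N}_{\hat Z}$.
\end{pf}

We now describe the protocol. Choose a constant $r$ for which $\xi_r$ is as
small as desired. Bob's report has $s=\Theta(\log n)$ bits, and he tags it as
in Lemma~\ref{lem:auth}. The feedback therefore has $O(\log n)$ bits, and
$N=n-O(\log n)$ copies remain. Alice aborts if she rejects the tag or if the
test fails. Otherwise she sets
\begin{equation}
K=\big\lceil2^{N[\log|A|-H(A|C)+3\gamma]}\big\rceil,
\qquad
M=\big\lfloor2^{N[I(A;BE|C)-7\gamma]}\big\rfloor .
\end{equation}
She draws independent uniform Weyl operators $W_{m',k}$ on $A^N$, a uniform
shift $v$ modulo $M$, and a uniform $k\in\{1,\dots,K\}$. She applies
$W_{m+v,k}$ and sends $A^N$, together with the codebook and $v$.

Without an attack, she aborts with probability at most $\xi_r+2^{-s}$, and the
untested copies are in the state $\rho^{\otimes N}$. By \eqref{eq:gain},
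$\log MK\le N[\log|A|-H(A|BE)-4\gamma]+1$. The packing lemma thus gives a
vanishing average decoding error, and the shift makes this error the same for
every $m$.

Under an attack, write $\omega^m_{A'Z'}$ as a sum of three subnormalized
states. In the first, Alice aborts, and this state does not depend on $m$. In
the second, she accepts a changed report and does not abort. This state has
trace at most $2^{-s}$. In the third, she accepts the true report and the test
passes.

The computation of the tag, Eve's second operation, and Alice's check of the
tag touch neither the untested copies nor the sampled $A$ systems. The third
state is therefore obtained by encoding $m$ into $\Psi_{A^N\hat Z}$ and
applying a trace-nonincreasing operation to $\hat Z$ that does not depend on
$m$. The codebook is drawn independently of $\Psi$. Lemmas~\ref{lem:cover} and
\ref{lem:hmin} then place the third state within trace norm
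$2\sqrt{\xi_r}+2\sqrt{\zeta_N}+2^{-\gamma N/2}$ of an operator that does not
depend on $m$. Consequently, for all $m$,
\begin{equation}
\tfrac12\|\omega^m_{A'Z'}-\omega^1_{A'Z'}\|_1\le2^{-s}+2\sqrt{\xi_r}+2\sqrt{\zeta_N}+2^{-\gamma N/2}.
\end{equation}
The right-hand side is at most $\delta$ for a suitable constant $r$ and all
large $n$. As $\gamma$ is arbitrary, the rate $I(A;BE|C)$ is achievable with
$q=0$.

\section{Achievability with quantum feedback}

\subsection{A test for Bell pairs with a short classical description}

The test of \cite{AHL14} exchanges a small quantum register. We need a variant
that is described by classical bits. For $d\ge d_0$, consider the following
six traceless reflections on $\mathbb{C}^2\otimes\mathbb{C}^d$:
\begin{equation}
\sigma_x\otimes I,\qquad\sigma_z\otimes I,\qquad
\Theta_j=\ket0\bra1\otimes U_j+\ket1\bra0\otimes U_j^\dag\quad(j=1,\dots,4).
\end{equation}
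For each such $\Theta$ and each $y=\pm1$, fix a $d\times2d$ matrix
$V_{\Theta,y}$ with $VV^\dag=I$ and $V^\dag V=(I+y\Theta)/2$.

In one \emph{round}, $\Theta$ is chosen uniformly at random. Bob measures with
the Kraus operators $\{V_{\Theta,y}\}_y$, and Alice measures with their complex
conjugates. The round passes if their outcomes agree. It consumes one qubit on
each side, and its record $(\Theta,y)$ fits in four bits. Let $\Phi$ denote the
projector onto the standard maximally entangled state of the relevant
dimension.

\begin{lemma}\label{lem:bell}
There is an absolute constant $\beta>0$ such that the following holds whenever
$2^\ell\ge d_0$. If $t$ rounds are applied to $\ell+t$ Bell pairs, then they
all pass and leave $\ell$ Bell pairs. If they are applied to any state of
$\ell+t$ pairs of qubits that is independent of the choices of $\Theta$, then
the probability that they all pass and the remaining $\ell$ pairs fail the
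projection $\Phi$ is at most $(1-\beta)^t$.
\end{lemma}

\begin{pf}
Identify bipartite vectors with matrices $G$, so that $\Phi$ projects onto the
identity matrix and $\Theta\otimes\bar\Theta$ acts as $G\mapsto\Theta G\Theta$.
For a unit vector, the outcomes disagree with probability
$\frac14\|G-\Theta G\Theta\|_2^2$.

Let $G$ be traceless, and let $\nu$ be the largest of the six norms
$\|G-\Theta G\Theta\|_2$. Averaging over the Pauli operators of the first qubit
gives a matrix $G'=I\otimes G_0$ with $\tr G_0=0$ and
$\|G-G'\|_2\le(0+\nu+\nu+2\nu)/4=\nu$. It follows that
\begin{equation}
\sqrt2\,\|G_0-U_jG_0U_j^\dag\|_2=\|G'-\Theta_jG'\Theta_j\|_2\le3\nu .
\end{equation}
The expander property now gives $\|G'\|_2=\sqrt2\|G_0\|_2\le30\nu$, so that
$\|G\|_2\le31\nu$. A state orthogonal to $\Phi$ thus passes a round with
probability at most $1-\beta$, where $\beta=1/(24\cdot31^2)$.

The operator $L_{\Theta,y}=V_{\Theta,y}\otimes\bar V_{\Theta,y}$ maps the
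maximally entangled vector to $1/\sqrt2$ times the smaller maximally entangled
vector. This proves the first claim. It also shows that
$(I-\Phi)L_{\Theta,y}=(I-\Phi)L_{\Theta,y}(I-\Phi)$, whence
\begin{equation}
\frac16\sum_{\Theta,y}L_{\Theta,y}^\dag(I-\Phi)L_{\Theta,y}\le(1-\beta)(I-\Phi).
\end{equation}
Iterating this inequality proves the second claim.
\end{pf}

\subsection{Proof of the direct part of Theorem~\ref{thm:long}}

Since $I(A;BE|C)\ge I(A;B|E)>0$, some $\rho^c$ is not a product state across
$A:BE^L_c$. There is therefore a Hermitian $O_c$ on $BE_c^L$ with
$\|O_c\|_\infty\le1$, $\tr\{O_c\rho^c\}=0$, and
$\tr_{BE^L_c}\{O_c\rho^c\}\ne0$. Let $O$ act on $BE$ as $O_c\otimes I_{E^R_c}$
on this block and as zero on the others. Then
\begin{equation}
\Gamma O\Gamma=0,\qquad\tr_{BE}\{O\rho_{ABE}\}\ne0 .
\label{eq:O}
\end{equation}
Let $X$ be the outcome of $\{(I\pm O)/2\}$ on $\rho$, and let $X'$ be the
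outcome of Alice's IC measurement. By \eqref{eq:O}, $X$ is a uniform bit that
is correlated with $X'$. Define $\gamma>0$ by $H(X|X')=1-5\gamma$, choose
$\eta$ with $\eta+h(\eta)\le\gamma$, and put
\begin{equation}
r=\lfloor\eta N/2\rfloor,\qquad a=\lceil N(1-3\gamma)\rceil,\qquad
t=\lfloor\gamma N/4\rfloor,\qquad
\ell=\big\lceil\max\{\tfrac12\log M,\log d_0\}\big\rceil .
\end{equation}

Bob prepares his feedback as follows.
\begin{enumerate}
\item He performs his part of the test on $N+r$ copies. He measures
$\{(I\pm O)/2\}$ on each untested copy and obtains a string $x\in\{0,1\}^N$.

\item He draws a random binary Toeplitz matrix $f$ with $a+4t$ rows. He calls
the first $a$ bits of $f(x)$ the \emph{syndrome} and the last $4t$ bits the
\emph{key}. Both $f$ and its first $a$ rows are two-universal, and $f$ is
described by $O(N)$ bits.

\item He prepares $\ell+t$ Bell pairs and performs his side of $t$ rounds on
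his halves. The other halves form $Q$.

\item He forms a string $u$ from his test report (with $S$ given by its
indicator string), $f$, the syndrome, and the bitwise sum of the key and the
record of the rounds. This string has $s=\Theta(N)$ bits. He tags it as in
Lemma~\ref{lem:auth} and sends it along with $Q$.
\end{enumerate}

Alice checks the tag and completes the test. She measures her untested systems
and obtains a string $x'$. She then looks for a unique string with the
announced syndrome in the set
\begin{equation}
\mathcal{T}(x')=\big\{\hat x:\ p^{\otimes N}_{X|X'}(\hat x|x')\ge2^{-N(1-4\gamma)}\big\},
\qquad|\mathcal{T}(x')|\le2^{N(1-4\gamma)}.
\end{equation}
From this string she computes the key, decrypts the record, and performs her
side of the rounds on $Q$. She aborts if any step fails. Otherwise she encodes
$m$ by one of the $4^\ell$ Pauli operators on her remaining $\ell$ qubits and
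sends these qubits.

With or without an attack, we may regard $x$ and the string $x'$ obtained from
the truly untested copies as fixed before $f$ is drawn. By two-universality,
\begin{equation}
\Pr\{\text{some }\hat x\in\mathcal{T}(x')\setminus\{x\}\text{ has the same syndrome as }x\}\le2^{-\gamma N}.
\label{eq:coll}
\end{equation}
Without an attack, Hoeffding's inequality gives $x\in\mathcal{T}(x')$ except
with probability $2^{-\Omega(N)}$. By Lemmas~\ref{lem:auth}, \ref{lem:test},
and \ref{lem:bell}, Alice then shares $\ell$ Bell pairs with Bob except with
probability $2^{-\Omega(N)}$, and dense coding succeeds.

For secrecy, fix an attack. Let $p$ be the probability that Alice does not
abort and the $\ell$ remaining pairs, before encoding, fail the projection
$\Phi$. By Lemma~\ref{lem:auth} and \eqref{eq:coll},
\begin{equation}
p\le2^{-s}+2^{-\gamma N}+p'.
\end{equation}
Here $p'$ is the same probability in a modified experiment, in which Alice is
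given Bob's true report and true record, and aborts only if the test or one of
the rounds fails.

To bound $p'$, we replace $\Psi$ by $\Gamma_{\le\eta}\Psi$, at a cost of
$2\sqrt{\xi_r}$ in trace norm. Let $\Lambda_x$ be the product measurement
operator for Bob's string $x$. By \eqref{eq:O},
$\Gamma_J\Lambda_x\Gamma_J\le2^{-(N-|J|)}\Gamma_J$. The first inequality in
\eqref{eq:elem} therefore bounds the state of $\hat Z$ that accompanies the
outcome $x$ by
\begin{equation}
2^{Nh(\eta)}\,2^{-N(1-\eta)}\sum_{|J|\le\eta N}(\Psi_J)_{\hat Z}
\le2^{-N(1-\gamma)}\theta'_{\hat Z},\qquad\tr\theta'\le1 .
\end{equation}
Since $a+4t\le N(1-2\gamma)+1$, leftover hashing lets us replace the syndrome
and the key by uniform strings independent of $f$ and $\hat Z$. The further
cost in trace norm is at most $2^{(1-\gamma N)/2}$.

After this replacement, the encrypted record is uniform and independent of the
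record, the Bell pairs, $f$, the syndrome, and $\hat Z$. The tag is computed
from $u$ and systems in $\hat Z$. Hence Eve's second operation does not depend
on the record, and Bob's $t$ measurements can be postponed until after it.
Lemma~\ref{lem:bell} now applies and gives
\begin{equation}
p'\le2\sqrt{\xi_r}+2^{(1-\gamma N)/2}+(1-\beta)^t=2^{-\Omega(N)}.
\end{equation}

Let $\theta$ be the subnormalized state of the $\ell$ pairs and $Z'$ when
Alice does not abort. The third inequality in \eqref{eq:elem}, applied to a
purification, gives $\|\theta-\Phi\theta\Phi\|_1\le2\sqrt p$. In the state
$\Phi\theta\Phi$, Alice's qubits are maximally mixed and independent of $Z'$,
so her ciphertext does not depend on $m$. The protocol is thus
$2\sqrt p$-secure.

The protocol uses $O(N)$ copies, $O(N)$ classical bits, and $\ell+t$ qubits,
and none of the error bounds depends on $M$. Taking $N$ to be a suitable
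constant fraction of $n$ proves the direct part of Theorem~\ref{thm:long}.

\subsection{Achievability of $I(A;BE|C)+2q$}

Suppose that a $\delta_1$-secure and a $\delta_2$-secure protocol are run side
by side on disjoint copies, with messages $m_1$ and $m_2$. For fixed $m_2$, Eve
could simulate the whole second protocol herself, including its shared state.
A joint attack is then an attack on the first protocol, so changing $m_1$
moves her final state by at most $2\delta_1$ in normalized trace distance. The
same reasoning applies to $m_2$. The combined protocol is therefore
$(2\delta_1+2\delta_2)$-secure, and the decoding errors add.

Given $q>0$, $\varepsilon$, and $\delta$, apply Theorem~\ref{thm:long} to a
sufficiently large constant number of copies. This sends $2nq-O(1)$ bits using
at most $nq$ qubits and $O(1)$ classical bits of feedback. Running the protocol
of Section~\ref{sec:classical} on the other copies proves the direct part of
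Theorem~\ref{thm:main}.

\section{Optimality}

\subsection{Eve copies the classical information}

Consider any projective measurement on $E$ whose projectors commute with
$\rho_{ABE}$, and call its outcome $C$. The label in \eqref{eq:KI} is one
example. Let Eve perform this measurement on each copy and keep $C^n$. Let her
also copy $Y$ and pass $YQ$ on unchanged. This attack does not alter the joint
state of Alice and Bob, so the reliability and secrecy conditions hold
simultaneously.

Just before the encoding, Alice holds $A^nQY$, Bob holds $B'$, and Eve holds
$C^nY$. The rest of the protocol is a conditional one-time pad, without
feedback, for one copy of this tripartite state. The converse of \cite{SWW}
for a single copy states that
\begin{equation}
(1-\varepsilon-\delta)\log M\le I(A^nQ;B'|C^nY)+g(\varepsilon)+g(\delta),
\end{equation}
where $g(x)=(x+1)\log(x+1)-x\log x$. We have dropped Alice's copy of the
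classical variable $Y$, since it is conditioned on. The chain rule, strong
subadditivity, and data processing give
\begin{align}
I(A^nQ;B'|C^nY)&=I(Q;B'|C^nY)+I(A^n;B'|QC^nY)\\
&\le2\log|Q|+I(A^n;B'QY|C^n)\\
&\le2nq+nI(A;BE|C)_\rho .
\end{align}
Dividing by $n$, and letting $n\to\infty$ and then $\varepsilon,\delta\to0$,
we obtain
\begin{equation}
P_q(\rho)\le I(A;BE|C)_\rho+2q .
\label{eq:conv}
\end{equation}

\subsection{Eve impersonates Bob}

By \eqref{eq:sec}, Eve can guess a uniformly chosen message with probability
at most $1/M+\delta$. Let her keep $E^n$, leave an arbitrary state in its
place, and discard Bob's feedback. She then runs Bob's side of the protocol
herself, with a substitute for $B^n$.

If $I(A;B|E)=0$, she creates the substitute with the recovery channel and
reproduces $\rho_{ABE}^{\otimes n}$ exactly. She decodes with probability at
least $1-\varepsilon$, so $M\le1/(1-\varepsilon-\delta)$ whenever
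$\varepsilon+\delta<1$. Hence $P_q(\rho)=0$. Together with \eqref{eq:conv},
this completes the proof of Theorem~\ref{thm:main}.

For a general state, she uses the maximally mixed state as her substitute. By
\eqref{eq:elem},
$\pi_{B^n}\otimes\rho_{AE}^{\otimes n}\ge|B|^{-2n}\rho_{ABE}^{\otimes n}$. Her
probability of decoding correctly is a positive linear functional of the
initial state, so it is at least $(1-\varepsilon)|B|^{-2n}$. This proves
\eqref{eq:lower} and completes the proof of Theorem~\ref{thm:long}.

\end{document}
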